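# A Short Proof of the $L_1$ Asymptotics of the Beta Kernel Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f_b$ be the Beta kernel estimator, with bandwidth $b$ and sample size $n$, of a density $f\in C^2([0,1])$, and let

$$J_{bn}=\int_0^1|f_b(x)-f(x)|\,dx .$$

We give a short, self-contained proof of the theorem of Bouezmarni and Rolin on the exact asymptotic behaviour of $\mathbb E(J_{bn})$, for all such densities and their whole range of bandwidths. One application of the mean value theorem to the logarithm of the kernel supplies the estimates, and the central limit theorem and dominated convergence do the rest. No Berry–Esseen inequality, Stirling formula or uniform expansion is used. The original statement has two slips in its bias term. We correct them and show by examples that the corrections are necessary.

**Key words and phrases.** Beta kernel, density estimation, $L_1$ error, Laplace's method, dominated convergence.

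## 1 Introduction

Suppose that $X_1,\dots,X_n$ are independent observations with density $f$ on $[0,1]$. The estimator of Chen (1999) is

$$f_b(x)=\frac1n\sum_{i=1}^nK_{x,b}(X_i),\qquad K_{x,b}(t)\propto t^{x/b}(1-t)^{(1-x)/b}, \tag{1}$$

where $K_{x,b}$ is the Beta density with parameters $x/b+1$ and $(1-x)/b+1$. Bouezmarni and Rolin (2001, Theorem 2.1) studied its expected $L_1$ error $\mathbb E(J_{bn})$ for $f\in C^2([0,1])$ and bandwidths $b=b_n$ such that

$$b\to0\quad\text{and}\quad n^{-1}b^{-1/2}\to0 . \tag{2}$$

Their proof adapts that of Devroye and Penrod (1984) for the standard kernel. It imports:

- a Berry–Esseen inequality for absolute moments;
- a bound on the kernel, obtained by Chen (2000) from Stirling's formula;
- the expansions of the bias and the variance from Chen (1999), whose remainders must then be integrated up to the boundary;
- a Lipschitz inequality for the Gaussian function $\psi$ defined below.

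Ouimet and Tolosana-Delgado (2022) extended the theorem to the simplex by the same strategy. We know of no other proof.

The proof given here imports none of these results. Since the remainder in the theorem is only a little $o$, it is enough to take limits at each fixed interior point, without a rate, and to have an integrable majorant. Moreover, only the *square root* of the height of the kernel enters that majorant. The crude bound $\sqrt b\,K_{x,b}\le 2/\{x(1-x)\}$ is therefore sufficient, although it is not itself integrable, and it can be proved without computing the normalising constant in (1).

The individual tools are classical. Lemma 2.1 is Laplace's method, and its Gaussian envelope is Pinsker's inequality for Bernoulli laws. Normal approximations of Beta and related kernels appear in Rousseau (2010), Hoffmann and Jones (2015) and Ouimet (2022). The last of these derives the pointwise variance in this way, starting from Stirling's formula. Pointwise asymptotic normality of $f_b$ is proved, as a separate result, by Ouimet and Tolosana-Delgado (2022). Viewing the $L_1$ error as an integral of absolute moments of shifted normal variables is familiar from Devroye and Györfi (1985) and Hall and Wand (1988). Our contribution is the reduction of the whole theorem to Lemma 2.1.

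Section 2 contains the theorem and its complete proof. Section 3, which the proof does not use, justifies the two corrections to the original statement.

## 2 $L_1$ Error of the Beta Kernel Estimator

For $0<x<1$, put

$$\alpha(x)=\sqrt{\frac{f(x)}{2\sqrt{\pi x(1-x)}}},\qquad \gamma(x)=(1-2x)f'(x),\qquad \xi(x)=\frac{x(1-x)f''(x)}2,$$

and let

$$\beta=\gamma+\xi,\qquad s=n^{-1/2}b^{-1/4},\qquad B(f)=\Big(\int_0^1\alpha\Big)^{4/5}\Big(\int_0^1(|\gamma|+|\xi|)\Big)^{1/5}.$$

Condition (2) says that $b\to0$ and $s\to0$. With $Z$ standard normal, let $\psi(u)=\mathbb E|Z-u|$.

**Theorem 2.1** *(Bouezmarni and Rolin, corrected). Let $f\in C^2([0,1])$ be a density. If (2) holds, then*

$$\mathbb E(J_{bn})=J(b,n)+o\big(b+n^{-1/2}b^{-1/4}\big), \tag{3}$$

*where*

$$J(b,n)=\int_0^1 s\,\alpha(x)\,\psi\Big(n^{1/2}b^{5/4}\,\frac{|\gamma(x)+\xi(x)|}{\alpha(x)}\Big)dx=\int_0^1\mathbb E\,|s\alpha(x)Z+b\beta(x)|\,dx. \tag{4}$$

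*At a zero of $\alpha$, the first integrand is read as its limit $b|\beta(x)|$. Furthermore,*

$$J(b,n)\le s\sqrt{\frac2\pi}\int_0^1\alpha+b\int_0^1(|\gamma|+|\xi|) \tag{5}$$

*and*

$$\limsup_{n\to\infty}\ \inf_{b>0}\ n^{2/5}\,\mathbb E(J_{bn})\le C^*B(f),\qquad C^*=5(8\pi)^{-2/5}=1.3768\ldots \tag{6}$$

*Both bounds remain true with $|\gamma+\xi|$ in place of $|\gamma|+|\xi|$.*

**Remark 1** *The 2001 discussion paper, which is the version we refer to throughout, has an extra factor $1/2$ in $\gamma$, and has $|\gamma|+|\xi|$ for $|\gamma+\xi|$ in (4). As printed, the statement is false (Section 3). The correct bias coefficient is $\gamma+\xi$, as in Chen (1999) and Ouimet and Tolosana-Delgado (2022). The hypotheses, the remainder and the constant $C^*$ are unchanged.*

The proof uses two lemmas. In both, $x\in(0,1)$ is fixed, $0<b\le1$, and

$$w=x(1-x),\qquad t=x+\sqrt b\,v,\qquad k_b(v)=\sqrt b\,K_{x,b}(t).$$

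Thus $k_b$ is a probability density in the variable $v\in\mathbb R$. All integrands containing $k_b$ are taken to be zero when $t\notin(0,1)$. We write $\varphi_w$ for the normal density with mean $0$ and variance $w$.

**Lemma 2.1** *For every real $v$,*

$$k_b(v)\le\frac2w\,e^{-2v^2},\qquad\text{and}\qquad k_b(v)\to\varphi_w(v)\quad\text{as } b\to0 .$$

**Proof.** Let $g_b=k_b/k_b(0)$, so that $k_b=g_b/\int g_b$. By (1),

$$\frac{d}{dt}\log K_{x,b}(t)=-\frac{t-x}{b\,t(1-t)} .$$

For $t\in(0,1)$, Cauchy's mean value theorem, applied to $\log K_{x,b}(t)$ and $(t-x)^2$, gives a point $\theta$ between $x$ and $t$ such that

$$g_b(v)=\exp\Big(-\frac{v^2}{2\theta(1-\theta)}\Big).$$

Hence $g_b(v)\le e^{-2v^2}$ and $g_b(v)\to e^{-v^2/(2w)}$. By dominated convergence, $\int g_b\to\sqrt{2\pi w}$, and the limit follows.

If $|v|\le w/2$, then $t\in(0,1)$ and $\theta(1-\theta)\ge w-|\theta-x|\ge w/2$, so $g_b(v)\ge e^{-w/4}\ge1/2$. Therefore $\int g_b\ge w/2$, and the bound follows. ■

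### 2.1 Bias and Variance at a Fixed Point

The normalised bias and variance

$$m_b=\frac{\mathbb Ef_b(x)-f(x)}b,\qquad \sigma_b^2=\frac{\operatorname{Var}f_b(x)}{s^2}=\sqrt b\,\operatorname{Var}K_{x,b}(X_1)$$

do not depend on $n$. Their limits, first found by Chen (1999), can be read off Lemma 2.1.

**Lemma 2.2** *As $b\to0$, $m_b\to\beta(x)$ and $\sigma_b\to\alpha(x)$. Moreover $|m_b|+\sigma_b\le C/\sqrt w$, where $C$ depends only on $f$.*

**Proof.** The Beta density $K_{x,b}$ has mean $(x+b)/(1+2b)$. Expanding $f(t)$ by Taylor's formula, with $\eta$ between $x$ and $t$, we get

$$m_b=\frac{1-2x}{1+2b}\,f'(x)+\frac12\int v^2f''(\eta)\,k_b(v)\,dv .$$

Also,

$$\sigma_b^2=\int f(t)\,k_b(v)^2\,dv-\sqrt b\,\Big(\int f(t)\,k_b(v)\,dv\Big)^2 .$$

Since $f$, $f'$ and $f''$ are bounded, Lemma 2.1 allows us to pass to the limit under each integral. The limits follow from $\int v^2\varphi_w=w$ and $\int\varphi_w^2=1/(2\sqrt{\pi w})$. The bound follows from

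$$\int k_b^2\le\sup k_b\le\frac2w,\qquad \Big(\int v^2k_b\Big)^2\le\int v^4k_b\le\frac2w\int v^4e^{-2v^2}dv .$$

■

### 2.2 Proof of Theorem 2.1

Fix $x\in(0,1)$, write $\alpha=\alpha(x)$ and $\beta=\beta(x)$, and take $n$ so large that $b\le1$. Since $ns^2\sqrt b=1$,

$$f_b(x)-f(x)=sW_n+b\,m_b,$$

where

$$W_n=\sum_{i=1}^nY_i,\qquad Y_i=s\sqrt b\,\big(K_{x,b}(X_i)-\mathbb EK_{x,b}(X_i)\big).$$

The $Y_i$ are independent, identically distributed and centred. By the two lemmas, $|Y_i|\le2s/w\to0$ and $n\mathbb EY_1^2=\sigma_b^2\to\alpha^2$. Thus $n\mathbb E|Y_1|^3\to0$, and for every real $\tau$,

$$\mathbb Ee^{i\tau W_n}=\Big(1-\frac{\tau^2\alpha^2+o(1)}{2n}\Big)^n\to e^{-\tau^2\alpha^2/2}.$$

So $W_n\to\alpha Z$ in law, also when $\alpha=0$.

Real random variables that converge in law have copies that converge almost surely, by the quantile transform (Billingsley 1995, Theorem 25.6). Take such copies $W_n'\to\alpha Z$. They are bounded in $L_2$, so $\mathbb E|W_n'-\alpha Z|\to0$. By the triangle inequality,

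$$\Delta_n(x):=\frac{\big|\,\mathbb E|f_b(x)-f(x)|-\mathbb E|s\alpha Z+b\beta|\,\big|}{s+b}\le\mathbb E|W_n'-\alpha Z|+|m_b-\beta|\to0 .$$

The same inequality and Lemma 2.2 give

$$\Delta_n(x)\le\sigma_b+\alpha+|m_b|+|\beta|\le\frac{2C}{\sqrt{x(1-x)}} ,$$

which is integrable on $(0,1)$. By Fubini's theorem and dominated convergence,

$$\frac{|\mathbb E(J_{bn})-J(b,n)|}{s+b}\le\int_0^1\Delta_n(x)\,dx\to0 .$$

This is (3).

For the two bounds, let $A=\sqrt{2/\pi}\int_0^1\alpha$ and $D=\int_0^1|\beta|\le\int_0^1(|\gamma|+|\xi|)$. The triangle inequality in (4) gives $J(b,n)\le sA+bD$, hence (5). For any $c>0$, the bandwidth $b=cn^{-2/5}$ satisfies (2) and has $s=c^{-1/4}n^{-2/5}$. By (3), the left side of (6) is therefore at most

$$\inf_{c>0}\big(Ac^{-1/4}+Dc\big)=5\cdot4^{-4/5}A^{4/5}D^{1/5}\le C^*B(f). \tag{7}$$

The infimum is attained at $c=(A/(4D))^{4/5}$ if $D>0$, and is approached as $c\to\infty$ if $D=0$. ■

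## 3 Necessity of the Corrections

In our notation, the statement of 2001 uses $\frac12|\gamma|+|\xi|$ throughout. Inequality (5) holds for that version too, by the same triangle inequality. We show that (3) and (6) do not.

**Example 3.1** *(The expansion).* Take $f(x)=6x(1-x)$ and $b=n^{-1/5}$, so that (2) holds and $s=o(b)$. We have $u\le\psi(u)\le u+\sqrt{2/\pi}$ for $u\ge0$. Hence the first integral in (4), with any integrable $h\ge0$ in place of $|\gamma+\xi|$, equals $b\int_0^1h+o(b)$. Here $\gamma=6(1-2x)^2$ and $\xi=-6x(1-x)$, so

$$\int_0^1|\gamma+\xi|=1+\frac2{\sqrt5},\qquad\int_0^1\big(\tfrac12|\gamma|+|\xi|\big)=2,\qquad\int_0^1(|\gamma|+|\xi|)=3 .$$

By Theorem 2.1, $\mathbb E(J_{bn})/b$ tends to the first number. The printed expansion would give the second, and repairing only the factor $1/2$ would give the third. ■

**Example 3.2** *(The upper bound).* For small $\varepsilon>0$, let $f\in C^2([0,1])$ be a density whose derivative is nonincreasing, equals $1$ on $[0,\varepsilon]$ and vanishes on $[\varepsilon+\varepsilon^2,1]$. As $\varepsilon\to0$, we have $f\to1$ uniformly and

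$$\int_0^1|\gamma|\sim\varepsilon,\qquad\int_0^1|\xi|\sim\frac\varepsilon2,\qquad\int_0^1|\beta|\sim\frac{3\varepsilon}2 .$$

The last relation holds because $\xi$ vanishes outside an interval on which $\int|\gamma|\le\varepsilon^2$. Put

$$B_0=\Big(\int_0^1\alpha\Big)^{4/5}\Big(\int_0^1\big(\tfrac12|\gamma|+|\xi|\big)\Big)^{1/5},\qquad B_1=\Big(\int_{2\varepsilon}^1\alpha\Big)^{4/5}\Big(\int_0^1|\beta|\Big)^{1/5}.$$

Then $B_0$ is the printed constant, and $B_1/B_0\to(3/2)^{1/5}$. Fix $\varepsilon$ with $B_1>B_0$. Since $\beta=0$ on $[2\varepsilon,1)$, formula (4) and the minimisation in (7) give

$$J(b,n)\ge s\sqrt{\frac2\pi}\int_{2\varepsilon}^1\alpha+b\int_0^1|\beta|\ge C^*B_1n^{-2/5}.$$

The first inequality shows that the remainder in (3) is $o(J(b,n))$. Hence $\liminf n^{2/5}\mathbb E(J_{bn})\ge C^*B_1$ for all bandwidths satisfying (2).

Suppose that (6) held with $B_0$. Then some sequence of bandwidths violating (2) would have $\mathbb E(J_{bn})\to0$. Along a subsequence, either $b\to b_0\in(0,\infty]$, or $b\to0$ and $\ell:=n\sqrt b\le L$ for a constant $L$. Fix $x\in(2\varepsilon,1)$, so that $f(x)=\max f$.

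In the first case, $K_{x,b}$ converges to a Beta density, which is positive on $(0,1)$. So $\lim\mathbb Ef_b(x)<f(x)$.

In the second case, we use that $\ell(1-e^{-y/\ell})$ is nondecreasing in $\ell$, and is less than $y$ for $y>0$. By Lemma 2.1,

$$n\,\mathbb E\big(1-e^{-K_{x,b}(X_1)/n}\big)=\int\ell\big(1-e^{-k_b/\ell}\big)f(t)\,dv\le\int L\big(1-e^{-k_b/L}\big)f(t)\,dv\to a,$$

where $a=f(x)\int L(1-e^{-\varphi_w/L})\,dv<f(x)$. By independence, $\liminf\mathbb Ee^{-f_b(x)}\ge e^{-a}>e^{-f(x)}$, while $|e^{-f_b(x)}-e^{-f(x)}|\le|f_b(x)-f(x)|$.

In both cases, $\liminf\mathbb E|f_b(x)-f(x)|>0$ for every $x\in(2\varepsilon,1)$. By Fatou's lemma, this contradicts $\mathbb E(J_{bn})\to0$. ■
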